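# Semi-supervised learning with many Gaussian classes: exact statistical and low-degree thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two Gaussian classes in large dimension, the centered graph regularization of [1] benefits from both labelled and unlabelled data. We determine what unlabelled data are worth when the number $K$ of classes grows. The model is an isotropic mixture with Gaussian means, whose dimension and per-class sample sizes are polynomial in $K$. Knowing the means would allow classification, but the supervised signal-to-noise ratio $r\log K$, $0<r<2$, does not.

With $K^\beta$ unlabelled samples per label, we find an explicit critical exponent $\beta_\star(r)<1$. Above it, one step of a modified label propagation has accuracy tending to one. Below it, every polynomial of degree $K^\delta$ in the unlabelled data has trivial mean square error, for some $\delta>0$. Centered regularization with an affine kernel fails for all $\beta<1$, when the dimension is at least $K$ and the means have subpolynomial norm. Without computational constraints, we obtain the exact point at which the optimal accuracy jumps from zero to one.

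*Index Terms*— semi-supervised learning, large dimensional statistics, Gaussian mixtures, low-degree polynomials.

## 1. INTRODUCTION

Semi-supervised learning (SSL) ought to improve on both supervised learning and clustering. Mai and Couillet [1, 2] showed that, for two large dimensional Gaussian classes, graph regularization achieves this once its similarities are centered. With two classes the possible gain is limited. The Bayes risk is known [3], centered regularization comes close to it [2], and no method improves the order of the better of the supervised and unsupervised minimax rates [4]. Large data sets, however, often have thousands of classes. We show that SSL can then classify almost every point correctly where both alternatives classify almost none, and we locate where this happens.

Many classes have mostly been studied without labels. Lesieur et al. [5] predicted the clustering thresholds by statistical physics, and Banks et al. [6] bounded them for fixed $K$. For growing $K$, Even, Giraud and Verzelen found the statistical threshold up to constants [7]. Limits of low-degree polynomials are given in [7, 8, 9], and sharp error exponents for slowly growing $K$ in [10]. With labels, Zhang, Moore and Zdeborová [11] predicted a jump in the accuracy of belief propagation on block models. Kanade, Mossel and Schramm [12] proved that, with many blocks, a few labels let local algorithms pass the unsupervised threshold. Azar and Nadler [13] established a computational benefit of SSL for two classes with sparse means. To our knowledge, neither the statistical nor the computational threshold of SSL was known for a growing number of Gaussian classes.

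For isotropic mixtures with Gaussian means and sizes polynomial in $K$, we determine the first exactly, and the second exactly within the low-degree model [14]. Failure of low-degree polynomials is standard evidence of hardness, but it is not a proof against all efficient algorithms.

Section 2 presents the model and shows that affine centered regularization loses its advantage. Section 3 introduces a corrected method and states both thresholds. Section 4 contains the proofs.

## 2. BACKGROUND

### 2.1. Centered regularization with many classes

The means $\mu_1,\dots,\mu_K$ are independent $\mathcal N(0,sI_p)$ vectors, with $\Delta^2=ps$ known. A sample of class $k$ is $\mu_k$ plus independent $\mathcal N(0,I_p)$ noise. The labelled data $\mathcal D$ consist of $m$ samples per class. The unlabelled data are
$$x_i=\mu_{y_i}+z_i,\qquad 1\le i\le n,$$
with $y_i$ independent and uniform on $\{1,\dots,K\}$. We write $N=n/K$ and $L=\log K$. The *accuracy* of a method is the expected fraction of unlabelled samples that it classifies correctly.

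Let $W$ have entries $h(\|x-x'\|^2/p)$, over all pairs of samples, and let $\hat W=PWP$, where $P$ projects orthogonally to the constant vector. With $Y_{[l]}$ the matrix of one-hot labels, the multi-class form of the method of [1] computes
$$F_{[u]}=\big(\alpha I-\hat W_{[uu]}\big)^{-1}\hat W_{[ul]}Y_{[l]},\qquad \alpha>\|\hat W_{[uu]}\|,\tag{1}$$
and assigns each sample to the class with the largest score.

### 2.2. Failure with many classes

With $t$ labels per class, the supervised signal-to-noise ratio is
$$\gamma(t)=\frac{\Delta^4t}{p+\Delta^2t}=\frac{ps^2t}{1+st}.$$
The true class leads by $\sqrt{\gamma(t)}$ standard deviations, while the best wrong class reaches about $\sqrt{2L}$. We study the regime in which the labels fall short of this level but the true means do not.

**Assumption 1.** *As $K\to\infty$, for a fixed $a\in(0,1)$,*
$$K^a\le m,N,p\le K^{1/a},\qquad \Delta^2\ge(2+a)L,$$
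$$\gamma(m)/L\to r\in(0,2),\qquad \log(N/m)/L\to\beta .$$

**Theorem 1.** *Under Assumption 1, the optimal supervised accuracy tends to $0$. Suppose also that $p\ge K$, $\Delta^2=K^{o(1)}$ and $\beta<1$. Then the accuracy tends to $0$ for every method whose decision on $x_i$ depends only on $x_i$, $\mathcal D$, and the empirical mean and covariance of the unlabelled data. This includes (1) with affine $h$, for any $\alpha$ chosen from these quantities.*

Centering thus no longer suffices. When the classes are numerous, the usable information lies beyond the second moments, in the rare samples that the supervised classifier nearly recognizes.

## 3. PROPOSED METHOD

### 3.1. Propagation of windowed pseudo-labels

Let $u_k$ be the unit vector along the labelled mean of class $k$, and set
$$t_{ik}=u_k^{\mathsf T}x_i,\qquad \Pi_k=I_p-u_ku_k^{\mathsf T},\qquad \tau=\sqrt{\gamma(m)}.$$
Sample $j$ receives the pseudo-label $\psi(t_{jk})$ for class $k$, where
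$$\psi(t)=A\,\mathrm{He}_J(z)\,e^{(t^2-z^2)/2},\qquad z=\sqrt L\,(t-t_0),\qquad t_0=\min\Big\{2\tau,\ \frac L\tau+\frac\tau2\Big\}.\tag{2}$$
Here $\mathrm{He}_J$ is the monic Hermite polynomial of degree $J=\lceil4/a\rceil$ for the standard Gaussian weight. For $Z\sim\mathcal N(0,1)$, the identity $\mathbb E[\mathrm{He}_J(Z)e^{vZ}]=v^Je^{v^2/2}$ gives
$$\Psi(\theta):=\mathbb E\,\psi(\theta+Z)=AL^{-(J+1)/2}\,\theta^J\exp\Big(\theta t_0-\Big(1-\frac1L\Big)\frac{\theta^2}2\Big).\tag{3}$$
We fix $A$ by $\Psi(\tau)=1$. With $\rho^2=(2+a)L$ and $\lambda=(\rho^2-\tau^2)/(\Delta^2-\tau^2)\in(0,1]$, the scores are
$$f_{ik}=\tau t_{ik}+\frac\lambda N\sum_{j\ne i}\psi(t_{jk})\,x_j^{\mathsf T}\Pi_kx_i .\tag{4}$$

**Algorithm 1** Propagation of windowed pseudo-labels

1. **Input:** labelled data $\mathcal D$, unlabelled data $x_1,\dots,x_n$, parameters $\Delta,a$.
2. **Output:** a class for each unlabelled sample.
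3. Compute the directions $u_k$ and supervised scores $t_{ik}$.
4. Compute the pseudo-labels by (2) and the scores by (4).
5. Assign $x_i$ to $\arg\max_kf_{ik}$.

Forming each sum over $j$ once gives a cost of $O((n+m)Kp)$.

The method has three ingredients. The window around $t_0$ selects confident samples, as pseudo-labelling does [15]. The projection $\Pi_k$ removes the only direction in which this selection biases the noise. The factor $\mathrm{He}_J$ makes $\Psi$ vanish to order $J$ at zero, which cancels the contribution of the wrong classes. It is a higher-order form of the centering of [1]. A related need for high-order terms arises in [9].

### 3.2. Performance analysis

Define
$$\beta_\star(r)=\max_{0\le\theta\le1}\Big\{\theta-\frac{r\theta(1+\theta)}2\Big\}=\begin{cases}1-r,&0<r\le2/3,\\[2pt] \dfrac{(2-r)^2}{8r},&2/3\le r<2.\end{cases}\tag{5}$$
The two branches parallel those of the detection boundary for sparse mixtures [16].

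**Theorem 2.** *Under Assumption 1, if $\beta>\beta_\star(r)$, the accuracy of Algorithm 1 tends to $1$.*

The exponent $\beta_\star$ is optimal for low-degree methods. Let
$$\mathrm{MMSE}_D=\inf\sum_{k=1}^K\mathbb E\big(F_k-1_{\{y_1=k\}}\big)^2,$$
where the $F_k$ range over polynomials of degree at most $D$ in the unlabelled data, with coefficients depending arbitrarily on $\mathcal D$. The zero estimator has error $1$.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\beta>\beta_\star(r)$, then $\mathrm{MMSE}_D\to0$ for $D\ge L^{22}$.*

*(ii) If $\beta<\beta_\star(r)$ and $0<\delta<\frac16\min\{a,\beta_\star(r)-\beta\}$, then $\mathrm{MMSE}_D\ge1-K^{-\beta_\star(r)+o(1)}$ for $D\le K^\delta$.*

Equivalently, the supervised signal-to-noise ratio that is needed has the exact constant
$$r_\star(\beta)=\begin{cases}2\big(\sqrt{1+\beta}-\sqrt\beta\big)^2,&0<\beta\le1/3,\\ 1-\beta,&1/3\le\beta<1.\end{cases}$$
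Without labels, the low-degree barrier of [8] extends to $n\approx K^2p/\Delta^4$, which is $\beta=1$ here.

We next remove the computational constraint. The relevant quantity is the average of the supervised signal-to-noise ratio as the unlabelled samples receive their labels:
$$\Gamma=\frac1N\int_m^{m+N}\gamma(t)\,dt .$$

**Theorem 4.** *Let $K^a\le N\le K^{1/a}$, $sN=O(1)$ and $\gamma(N)\asymp L$. Suppose that $m\asymp N$, or that $m=0$ and accuracy is measured after the best permutation of the classes. Then the optimal accuracy tends to $1$ if $\liminf\Gamma/L>2$, and to $0$ if $\limsup\Gamma/L<2$.*

These hypotheses follow from Assumption 1 when $N\asymp m$, by (6) below. Three consequences follow.

First, if $\Delta^2N=o(p)$, then $\Gamma\sim(\Delta^4/p)(m+N/2)$. In this regime *an unlabelled sample is worth exactly half a labelled one*. For $m=0$ the threshold is $\Delta^4N/p=4L$, the constant predicted in [5].

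Second, in the same regime take $N=m$ and $4/3<r<2$. The optimal SSL accuracy tends to $1$. Both supervised learning and clustering of $2m$ samples per class have accuracy tending to $0$, whatever their running time.

Third, $1/\gamma(t)\le1/\Delta^2+m/(t\gamma(m))$. Under Assumption 1 we therefore have $\liminf\Gamma/L>2$ when $N/m$ is a large constant, and any further samples may be discarded. Classification is thus statistically possible throughout the region $0<\beta<\beta_\star(r)$ where low-degree polynomials fail.

## 4. PROOFS

The positive constants $c,C$ may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-K^c)$. We often use
$$\mathbb P\big(|\chi^2_p-p|>2\sqrt{pt}+2t\big)\le2e^{-t}.$$

Under Assumption 1, $sm/(1+sm)=\gamma(m)/\Delta^2$ stays away from $1$. Hence
$$sm=O(1),\qquad ps^2m\asymp L .\tag{6}$$
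Gaussian conditioning gives $\mu_k=\hat\mu_k+\sigma\xi_k$, with $\sigma^2=s/(1+sm)\asymp s$ and $p\sigma^2=\Delta^2-\tau^2$. The $\xi_k$ are independent standard Gaussian vectors, independent of $\mathcal D$. The $\hat\mu_k=\|\hat\mu_k\|u_k$ are independent $\mathcal N(0,\tau^2I_p/p)$ vectors. So, w.o.p.,
$$\big|\hat\mu_k^{\mathsf T}\hat\mu_l-\tau^21_{\{k=l\}}\big|\le K^{-a/4}\quad\text{for all }k,l.\tag{7}$$

### 4.1. The supervised posterior

**Lemma 1.** *Let $0<r<2$. Suppose that $\|v_k\|^2=(r+o(1))L$ and $|v_k^{\mathsf T}v_l|\le K^{-c}$, uniformly over $k\neq l$. Let $y$ be uniform, and let $\pi$ be its posterior given $g=v_y+z$, with $z$ standard Gaussian. Then*
$$\max_k\mathbb E\,\pi_k^2\le K^{-1-\beta_\star(r)+o(1)}.$$

*Proof.* We have $\mathbb E\pi_k^2=K^{-1}\mathbb E[\pi_k\mid y=k]$, so condition on $y=k$. Put $\ell_l=\exp(v_l^{\mathsf T}g-\|v_l\|^2/2)$ and $\Sigma=\sum_{l\ne k}\ell_l$. Then $\pi_k\le(\ell_k/\Sigma)^\theta$ for $\theta\in[0,1]$.

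Fix $0<\varepsilon<1-r/2$. Among the indices $l\ne k$, form $K^{1-r/2-\varepsilon+o(1)}$ disjoint blocks of size $\lceil K^{r/2+\varepsilon}\rceil$. The standard Gaussians $v_l^{\mathsf T}z/\|v_l\|$ have correlations at most $\varrho=K^{-c}$. Compare them, by Slepian's inequality, with $\sqrt\varrho Z_0+\sqrt{1-\varrho}Z_l$ for independent standard $Z_0,Z_l$. The probability that a whole block stays below $\sqrt{rL}$ is then at most
$$e^{-1/(2\varrho)}+\big(1-K^{-r/2+o(1)}\big)^{K^{r/2+\varepsilon}}.$$
So w.o.p. every block contains an index with $\ell_l\ge K^{r/2+o(1)}$, and $\Sigma\ge K^{1-\varepsilon+o(1)}$. Since $\mathbb E[\ell_k^\theta\mid y=k]=K^{r\theta(1+\theta)/2+o(1)}$, the claim follows by optimizing $\theta$ and letting $\varepsilon\to0$. ∎

### 4.2. Proof of Theorem 1

Given $\mathcal D$ and $y_1=k$, we have $x_1\sim\mathcal N(\hat\mu_k,(1+\sigma^2)I_p)$. On the event (7), Lemma 1 bounds the supervised accuracy by $(\sum_k\mathbb E\pi_k^2)^{1/2}\to0$.

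Let $X=[x_2,\dots,x_n]$ and $T=(X1,XX^{\mathsf T})$. The decision on $x_1$ is a function of $(x_1,\mathcal D,T)$. By Pinsker's inequality, it suffices to show that the mutual information $I(x_1,y_1;T\mid\mathcal D)$ tends to $0$.

For independent $U,V$ and $0\le\eta\le1$, differential entropy satisfies [18]
$$\mathsf h(\sqrt\eta U+\sqrt{1-\eta}V)\ge\eta\,\mathsf h(U)+(1-\eta)\mathsf h(V).$$
Apply this to $\xi_k$ and $z_1$ given $(T,\mathcal D)$, with $\eta=\sigma^2/(1+\sigma^2)\le s$. We obtain
$$I(x_1,y_1;T\mid\mathcal D)=\frac1K\sum_kI(\sigma\xi_k+z_1;T\mid\mathcal D)\le\frac sK\sum_kI(\xi_k;T\mid\mathcal D)\le\frac sKI(\mu;T).$$
The last step uses the independence of the $\xi_k$, and that of $\mathcal D$ and $T$ given $\mu$. Moreover $I(\mu;T)\le I(\mu;T\mid y)$.

Let the columns of $H$ be an orthonormal basis of $1^\perp$, and let $O$ be an independent Haar rotation of $\mathbb R^{n-2}$. Then $T$ is a function of $X1$ and $XHO$, which are independent given $(\mu,y)$. The first carries information at most $\frac p2\log(1+sn)=O(pL)$.

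The second equals $MO$ plus standard noise, where $MM^{\mathsf T}\preceq\sum_kn_k\mu_k\mu_k^{\mathsf T}$ and the $n_k$ are the class sizes. Its Kullback–Leibler divergence from pure noise is at most
$$\log(1+\chi^2)=\log\mathbb E_O\,e^{\mathrm{tr}(M^{\mathsf T}MO)}\le C\|M^{\mathsf T}M\|_F^2/n,$$
because a centered $1$-Lipschitz function of $O$ is sub-Gaussian with variance proxy $C/n$ [19]. As $p\ge K$,
$$\mathbb E\|M^{\mathsf T}M\|_F^2\le\sum_{k,l}\mathbb E\big[n_kn_l(\mu_k^{\mathsf T}\mu_l)^2\big]\le CN^2K\Delta^4 .$$
By (6),
$$I(x_1,y_1;T\mid\mathcal D)\le\frac{Cs}K(pL+N\Delta^4)\le\frac{C\Delta^2L}K\Big(1+\frac Nm\Big)\to0 .$$

Finally, for affine $h$ the matrix $\hat W$ is a multiple $\omega\tilde X^{\mathsf T}\tilde X$ of the Gram matrix of the centered data. So (1) equals
$$\omega\tilde X_{[u]}^{\mathsf T}\big(\alpha I_p-\omega\tilde X_{[u]}\tilde X_{[u]}^{\mathsf T}\big)^{-1}\tilde X_{[l]}Y_{[l]},$$
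which has the stated form. ∎

### 4.3. Proof of Theorem 2

By symmetry it suffices to consider $x_1$. Write $f_{1k}=w_k^{\mathsf T}x_1$, where
$$w_k=\tau u_k+\lambda\nu_k,\qquad\nu_k=\frac1N\sum_{j\ge2}\psi(t_{jk})\Pi_kx_j .$$
The $w_k$ and the means are jointly independent of $(y_1,z_1)$. We show that w.o.p., uniformly in $k,l$,
$$w_k^{\mathsf T}\mu_l=\rho^21_{\{k=l\}}+o(1),\qquad\|w_k\|\le\rho+o(1).\tag{8}$$

*Step 1: the window.* Let $\theta_{kl}=u_k^{\mathsf T}\mu_l$. By (6) and (7), w.o.p. $\theta_{kl}=\tau1_{\{k=l\}}+O(K^{-a/4})$. From (3), $A=K^{o(1)}e^{\tau^2/2-\tau t_0}\le K^{o(1)}$. Therefore
$$\Psi(\theta_{kk})=1+O(K^{-c}),\qquad|\Psi(\theta_{kl})|\le K^{-1+o(1)}\quad(l\ne k).\tag{9}$$

Since $t_0=O(\sqrt L)$, (2) gives $|\psi(t)|\le K^{o(1)}e^{(t_0-\tau)^2/2-z^2/3}$. For $\theta=O(\sqrt L)$ it follows that
$$\mathbb E\,\psi(\theta+Z)^2\le K^{o(1)}\exp\big((t_0-\tau)^2-(t_0-\theta)^2/2\big).$$
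Thus $\sup|\psi|$ and $\sum_l\mathbb E_Z\psi(\theta_{kl}+Z)^2$ are both at most
$$V=K^{o(1)}\big(e^{(t_0-\tau)^2/2}+Ke^{(t_0-\tau)^2-t_0^2/2}\big).$$
If $t_0=2\tau$, the two terms have exponents $r/2$ and $1-r$ in base $K$, and $r\le2/3$. Otherwise both have exponent $(2-r)^2/(8r)$. Hence $V=K^{\beta_\star(r)+o(1)}$, and $\beta>\beta_\star(r)$ yields
$$V/N\le K^{-c}/m.\tag{10}$$

*Step 2: class weights.* Let $b_{kl}=N^{-1}\sum_{j\ge2:\,y_j=l}\psi(t_{jk})$. Given $(\mathcal D,\mu)$, the vector $(b_{kl})_l$ is a sum of independent vectors. Each has norm at most $V/N$, and their second moments sum to at most $V/N$. Its mean is $(1-1/n)(\Psi(\theta_{kl}))_l$.

Bernstein's inequality in Hilbert space [20] bounds the probability of a deviation $x$ by $2\exp(-cx^2/(v+bx))$, for summands of norm at most $b$ and total second moment $v$. Together with (9), (10) and the scalar case, it shows that w.o.p.
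$$(b_{kk}-1)^2+\sum_{l\ne k}b_{kl}^2\le K^{-c},\qquad\frac1{N^2}\sum_{j\ge2}\psi(t_{jk})^2\le\frac{2V}N .\tag{11}$$

*Step 3: the remaining noise.* Fix $k,l$, possibly equal. Condition on the labelled samples of class $k$, on $\mu_k$ and $\mu_l$, and on all $\theta_{kl'}$, $y_j$ and $t_{jk}$. The vectors $\Pi_kz_j$, and $\Pi_k\mu_{l'}$ for $l'\notin\{k,l\}$, remain independent centered Gaussians. So
$$\nu_k=\sum_{l'\in\{k,l\}}b_{kl'}\Pi_k\mu_{l'}+e,\qquad e\sim\mathcal N(0,\omega\Pi_k),$$
and on (11) we have $\omega\le sK^{-c}+2V/N\le K^{-c}/m$.

By (6), $\lambda ps=O(L)$ and $\lambda^2p=O(Lm)$. Also, w.o.p.,
$$\|\Pi_k\mu_k\|^2=p\sigma^2(1+O(K^{-c})),\qquad\|\mu_l\|^2\le2ps,\qquad|\mu_l^{\mathsf T}\Pi_k\mu_k|\le K^{-c}ps\quad(l\ne k).$$
Gaussian tail bounds then give $\lambda\|e\|+\lambda|e^{\mathsf T}\mu_l|\le K^{-c}$ w.o.p. Consequently
$$w_k^{\mathsf T}\mu_l=(\tau^2+\lambda p\sigma^2)1_{\{k=l\}}+o(1),\qquad\|w_k\|^2=\tau^2+\lambda^2p\sigma^2+o(1).$$
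Since $\tau^2+\lambda p\sigma^2=\rho^2$ and $\lambda\le1$, this proves (8).

*Step 4: the decision.* Let $f_0=\rho\sqrt{(2+a/2)L}$, so that $\rho^2-f_0\ge cL$. By (8) and the Gaussian tail of $w_k^{\mathsf T}z_1$,
$$\sum_k\mathbb P(k\ne y_1,\ f_{1k}>f_0)\le K^{-a/4+o(1)},\qquad\mathbb P\big(|f_{1y_1}-\rho^2|>L^{3/4}\big)\to0.\tag{12}$$
The true class therefore wins with probability tending to $1$. ∎

### 4.4. Proof of Theorem 3

**Part (i).** Let $G$ be the indicator of $[(f_0+\rho^2)/2,\,2\rho^2]$ convolved with the standard Gaussian density. By (12),
$$\sum_k\mathbb E\big(G(f_{1k})-1_{\{y_1=k\}}\big)^2\to0 .$$
It remains to replace $\psi$ and $G$ by polynomials.

Each $H\in\{\psi,G\}$ can be written $H(t)=\int\hat H(\omega)e^{i\omega t}d\omega$, with $|\hat H(\omega)|\le K^Ce^{-\omega^2/(4L)}$. For $\psi$ this holds because it is a polynomial of fixed degree times a Gaussian of variance $1/(L-1)$. Let $H_d$ be the Taylor polynomial at $0$, of degree $d-1$, of the integral restricted to $|\omega|\le L^2$. For all real $t$,
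$$|H(t)-H_d(t)|\le K^C\big(e^{-L^3/4}+(L^2|t|)^d/d!\big).$$
Hence, if $d=\lceil qL^7\rceil$ and a random variable $U$ satisfies $\|U\|_{qd}\le CL\sqrt{qd}$, then $\|H(U)-H_d(U)\|_q$ is *negligible*, meaning smaller than every power of $1/K$.

For polylogarithmic $Q$, both $\|t_{jk}\|_Q$ and $\|f_{1k}\|_Q$ are at most $CL\sqrt Q$. For $f_{1k}$, use (8), and on its complement use Cauchy–Schwarz with the crude bound $\|f_{1k}\|_{2Q}\le K^C$.

Set $d_2=\lceil2L^7\rceil$ and $d_1=\lceil4d_2L^7\rceil$. Define $\tilde f_k$ by using $\psi_{d_1}$ in (4). By Hölder's inequality, $\|\tilde f_k-f_{1k}\|_{2d_2}$ is negligible. As $G$ is $1$-Lipschitz, $\|G_{d_2}(\tilde f_k)-G(f_{1k})\|_2$ is negligible too. The polynomial $G_{d_2}(\tilde f_k)$ has degree $O(L^{21})$, which proves (i).

**Part (ii).** *Step 1: splitting the noise.* Splitting a Gaussian into independent parts is a standard device (see, e.g., [17]). We split very unevenly, so as to preserve the constant $r$. With independent standard Gaussian vectors $z_i',z_i''$, write
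$$x_i=g_i+L^{-1/2}(\Theta_i+z_i''),\qquad g_i=\hat\mu_{y_i}+\sqrt{1-1/L}\,z_i',\qquad\Theta_i=\sigma\sqrt L\,\xi_{y_i}.$$
Fix $\mathcal D$ satisfying (7), and condition on all the $g_i$. Each $F_k$ becomes a polynomial of degree at most $D$ in $\Theta+z''$. The $y_i$ are now independent, with laws $\pi_i$, and are independent of $(\xi,z'')$. As functions of the $g_i$, the $\pi_i$ are i.i.d., and Lemma 1 gives
$$\vartheta:=\max_k\mathbb E\pi_{ik}^2\le K^{-1-\beta_\star(r)+o(1)}.$$

We use the bound of Schramm and Wein [14, Theorem 2.2]. If $\Theta$ is observed in independent standard Gaussian noise, every degree-$D$ estimator of a scalar $\chi$ has mean square error at least
$$\mathbb E\chi^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha! .$$
Here $\alpha$ ranges over multisets of entries of $\Theta$, and $\kappa_\alpha$ is the joint cumulant of $\chi$ and these entries. Apply this conditionally to $\chi_k=1_{\{y_1=k\}}$ and sum over $k$. The conditional error is at least
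$$1-\sum_k\sum_{|\alpha|\le D}\kappa_{k,\alpha}^2 .\tag{13}$$

*Step 2: cumulants.* As in [8], condition further on $y$ and use the law of total cumulance. Given $y$, the array $\Theta$ is centered Gaussian and $\chi_k$ is constant. So $\kappa_{k,\alpha}=0$ for odd $|\alpha|$, and for $|\alpha|=2\ell$,
$$\kappa_{k,\alpha}=(\sigma^2L)^\ell\sum_{\text{pairings}}\mathrm{Cum}\big(\chi_k,\ (1_{\{y_i=y_{i'}\}})_{\text{pairs}}\big).$$
The sum is over the at most $D^\ell$ pairings of $\alpha$ in which paired entries share a coordinate, and $i,i'$ are the samples of a pair.

Each pairing defines a multigraph with $\ell$ edges. Its vertices are sample $1$ and the samples occurring in $\alpha$; call their number $v$. By independence, the cumulant vanishes unless this multigraph is connected, in which case $v\le\ell+1$.

Expand such a cumulant into products of moments. The absolute coefficients sum to at most $(\ell+1)^\ell\le D^\ell$. Each moment factorizes over the connected components of its edges. Every product therefore has the form
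$$\mathcal M=\prod_{i\in H_0}\pi_{ik}\ \prod_{j\ge1}\Big(\sum_l\prod_{i\in H_j}\pi_{il}\Big),$$
where $1\in H_0$ and the sets $H_j$ cover the vertices.

By connectivity, order the sets so that each $H_j$, $j\ge1$, contains a vertex $o_j$ of an earlier set. Let $U_j$ be its new vertices. Dropping factors and using Jensen's inequality,
$$\Big(\sum_l\prod_{i\in H_j}\pi_{il}\Big)^2\le\sum_l\pi_{o_jl}\prod_{i\in U_j}\pi_{il}^2 .$$
Integrate over the $\pi_i$, $i\in U_j$, in decreasing order of $j$, and then over $H_0$. This gives $\mathbb E\mathcal M^2\le\vartheta^v$, whence
$$\mathbb E\kappa_{k,\alpha}^2\le(D^4s^2L^2)^\ell\,\vartheta^v .$$

*Step 3: summation.* For given $\ell\geq 1$ and $v$, at most $n^{v-1}(D^2p)^\ell$ multisets contribute. Thus
$$\sum_{k,\alpha}\mathbb E\kappa_{k,\alpha}^2\le K\vartheta\sum_{\ell\ge0}(\ell+1)\zeta^\ell,\qquad\zeta=D^6L^2ps^2\max\{1,n\vartheta\}.$$
By (6),
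$$\zeta\le K^{6\delta+o(1)}\max\{K^{-a},K^{\beta-\beta_\star(r)}\}\to0 .$$
The mean of (13) is therefore at least $1-K^{-\beta_\star(r)+o(1)}$. Since (7) holds w.o.p., (ii) follows. ∎

### 4.5. Proof of Theorem 4

Here $sN=O(1)$ and $ps^2N\asymp L$, so $p\ge cNL$. Call a labelling *balanced* if all its class sizes lie between $N_-=\lfloor N-N^{2/3}\rfloor$ and $N_+=\lceil N+N^{2/3}\rceil$. The true labelling is balanced with probability tending to $1$. Let $\mathcal C_k=\{i:y_i=k\}$.

For a set $S$ of unlabelled indices, let $V_k(S)$ be the sum of the labelled samples of class $k$ and of the $x_i$, $i\in S$. Define
$$F(T,b)=\frac{sT}{2(1+sb)}-\frac p2\log(1+sb),\qquad\Phi_k(S)=F\big(\|V_k(S)\|^2,\,m+|S|\big).$$
Integrating out the means shows that a labelling with classes $S_1,\dots,S_K$ has likelihood $\prod_ke^{\Phi_k(S_k)}$ relative to pure noise.

The function $\phi(b)=F(pb(1+sb),b)$ satisfies $\phi'=\gamma/2$. Put
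$$\Omega_k(S)=K^{-|S|}e^{\Phi_k(S)-\phi(m)},\qquad g(j)=\phi(m+j)-\phi(m)-jL .$$
Then $g$ is convex, $|g'|=O(L)$ on $[0,2N]$, and
$$g(0)=0,\qquad g(N)=N(\Gamma/2-L).$$

Fix a small $\delta>0$. For a given $k$, the *core* $B$ of $S$ consists of its points in class $k$ or in a class having more than $\delta N$ points in $S$. Let $R=S\setminus B$, and set
$$b=m+|B|,\qquad b_l=|B\cap\mathcal C_l|+m1_{\{l=k\}},\qquad d=b-\max_lb_l .$$

**Lemma 2.** *Given a balanced $y$, the following holds for all $k$ with probability tending to $1$. Every nonempty family $\mathcal S$ of sets of size at most $N_+$ satisfies*
$$\log\sum_{S\in\mathcal S}\Omega_k(S)\le\max_{S\in\mathcal S}\Big\{g(|B|)-\frac{cLd^2}N\Big\}+C\delta NL,\tag{14}$$
*with $c,C$ independent of $\delta$. Moreover, $\log\Omega_k(S)=g(|S|)+o(NL)$ uniformly over $S\subset\mathcal C_k$.*

*Proof.* There are at most $(K2^{2N})^{1+2/\delta}=e^{O(N/\delta)}$ cores. For each, $\|V_k(B)\|^2$ has law $(b+s\sum_lb_l^2)\chi_p^2$. The chi-square bound with $t=N\sqrt L$ and a union bound give, for all cores and all $k$, $\|V_k(B)\|^2=O(pN)$ and
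$$\Phi_k(B)=\phi(b)-\frac{ps^2\big(b^2-\sum_lb_l^2\big)}{2(1+sb)}+O(NL^{3/4}).\tag{15}$$
This proves the last assertion. Note also that $b^2-\sum_lb_l^2\ge bd\ge d^2$.

The classes present in $R$ do not enter $V_k(B)$. Hence $\sum_{i\in R}x_i$ is independent of $V_k(B)$, with law $\mathcal N\big(0,(|R|+s\sum_l|R\cap\mathcal C_l|^2)I_p\big)$. Set
$$b'=b-s\sum_l|R\cap\mathcal C_l|^2\in[b-2\delta sN^2,\ b].$$
For small $\delta$ we have $1+sb'\ge1/2$, and a Gaussian integral gives
$$\mathbb E\big[e^{\Phi_k(S)}\mid V_k(B)\big]=e^{\bar\Phi_k(S)},\qquad\bar\Phi_k(S)=F\big(\|V_k(B)\|^2,b'\big).$$
For $T=O(pN)$, we have $|\partial_bF|=O(ps)$ on $[b',b]$. Therefore
$$\bar\Phi_k(S)\le\Phi_k(B)+C\delta NL.\tag{16}$$

Finally, $\sum_{|S|\le N_+}K^{-|R|}e^{\Phi_k(S)-\bar\Phi_k(S)}$ has mean at most $e^{O(N/\delta)}(1+1/K)^n=e^{O(N/\delta)}$. By Markov's inequality it is at most $e^{N\sqrt L}$ for all $k$, with probability tending to $1$. Combining this with (15) and (16) gives (14). ∎

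*Above the threshold.* Suppose $g(N)\ge\varepsilon NL$. Choose disjoint sets $\hat S_1,\dots,\hat S_K$ of size $N_-$ that maximize $\min_k\|V_k(\hat S_k)\|$, and give label $k$ to $\hat S_k$. Comparison with subsets of the true classes shows that $\log\Omega_k(\hat S_k)\ge g(N)-o(NL)$ for every $k$.

By convexity, $g(j)\le g(N)-\varepsilon L(N-j)$ for $j\le N$. Applying (14) to the single set $\hat S_k$ gives
$$N-|B|=O(\delta N),\qquad d=O(\sqrt\delta N).$$
So all but $O(\sqrt\delta N)$ points of $\hat S_k$ lie in the class that maximizes $b_l$. If $m\asymp N$, this class is $k$, since otherwise $d\ge m$. If $m=0$, disjointness makes these classes distinct. The estimator does not depend on $\delta$, so its accuracy tends to $1$.

*Below the threshold.* Suppose $g(N)\le-\varepsilon NL$. Then $g(j)\le-\varepsilon Lj+o(NL)$ for $j\le N_+$.

The posterior probability of a labelling $y'$ with classes $S_k$ is $\mathcal Z^{-1}\prod_k\Omega_k(S_k)$, where $\mathcal Z=\Lambda\prod_k\Omega_k(\emptyset)$. Here $\Lambda$ is the density of the unlabelled data given $\mathcal D$, relative to pure noise. Under the model, $\mathbb P(\Lambda<e^{-n})\le e^{-n}$. With Lemma 2, this gives $\mathcal Z\ge e^{-o(nL)}$ with probability tending to $1$.

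Fix $\eta>0$. If a balanced $y'$ agrees with $y$ on $\eta n$ points after some permutation, its cores have total size at least $(\eta-\delta)n$. There are at most $(N_++1)^K=e^{o(nL)}$ choices of core sizes. For each choice, bound the sum over labellings by the product over $k$ of the sums (14). These labellings then have total posterior mass at most
$$\exp\big(-\varepsilon(\eta-\delta)nL+C\delta nL+o(nL)\big),$$
which vanishes for small $\delta$. A posterior sample $y'$ has the law of $y$, so it is balanced with probability tending to $1$. Its best agreement with $y$ is therefore $o(n)$ in expectation.

Now take any classifier, and let $\mathcal A_y$ be the set where it agrees with $y$ after the best permutation. The labellings $y$ and $y'$ agree on $\mathcal A_y\cap\mathcal A_{y'}$ up to a permutation, and they are i.i.d. given the data. By Jensen's inequality,
$$\Big(\frac{\mathbb E|\mathcal A_y|}n\Big)^2\le\frac1n\sum_i\mathbb E\big[\mathbb P(i\in\mathcal A_y\mid\text{data})^2\big]=\frac{\mathbb E|\mathcal A_y\cap\mathcal A_{y'}|}n\to0 .\qquad∎$$

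## 5. CONCLUDING REMARKS

Under Assumption 1, unlabelled data become useful on three different scales. A sufficiently large constant number of them per label suffices for exhaustive search. Low-degree methods need $K^{\beta_\star(r)+o(1)}$ per label, and Algorithm 1 attains this exponent. Under the conditions of Theorem 1, methods based on second moments, including affine centered regularization, need at least $K^{1-o(1)}$.

The analysis assumes isotropic noise, Gaussian means and polynomially many labels per class, and it leaves the boundary cases open. A bounded number of labels per class is a natural next problem, since guessing a few additional labels then takes polynomial time.

## 6. REFERENCES

[1] X. Mai and R. Couillet, "Revisiting and improving semi-supervised learning: a large dimensional approach," in *ICASSP*, 2019.

[2] X. Mai and R. Couillet, "Consistent semi-supervised graph regularization for high dimensional data," *J. Mach. Learn. Res.*, vol. 22, 2021.

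[3] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," arXiv:1907.03792, 2019.

[4] A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang, "Can semi-supervised learning use all the data effectively? A lower bound perspective," in *NeurIPS*, 2023.

[5] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, and L. Zdeborová, "Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering," arXiv:1610.02918, 2016.

[6] J. Banks, C. Moore, N. Verzelen, R. Vershynin, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," arXiv:1607.05222, 2016.

[7] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378, 2024.

[8] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: clustering, sparse-clustering, biclustering," arXiv:2506.13647, 2025.

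[9] A. Carpentier and N. Verzelen, "The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions," arXiv:2611.25163, 2026.

[10] J. Chen and Y. Yang, "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677, 2026.

[11] P. Zhang, C. Moore, and L. Zdeborová, "Phase transitions in semisupervised clustering of sparse networks," arXiv:1404.7789, 2014.

[12] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," arXiv:1404.6325, 2014.

[13] E. Azar and B. Nadler, "Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data," arXiv:2409.03335, 2024.

[14] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[15] K. Sohn et al., "FixMatch: simplifying semi-supervised learning with consistency and confidence," in *NeurIPS*, 2020.

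[16] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[17] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[18] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Comm. Math. Phys.*, vol. 62, 1978.

[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019, ch. 5.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
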